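\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs,times}
\numberwithin{equation}{section}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}
\title{Failure of the maximum principle for vorticity tracking governed by the 3-D Navier-Stokes equations with energy-class data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\noindent\hrule
\begin{abstract}
We show that the maximum principle can fail for vorticity tracking over Leray-Hopf solutions in 3-D, when the force and the target lie in the energy class. For every nonzero control operator that is regular on some open set, for instance a localized control, we find a target and a force in $L^1_tL^2_x\cap L^2_tH^{-1}_x$ with the following properties. The optimal pair is unique, its state is smooth except at one point, the state constraint is inactive, and there is no multiplier, normal or abnormal. For a suitable single actuator, every $H^\sigma$ control, $\sigma>0$, on a short initial interval is the unique optimal control, for a force in $L^2_tH^{-1}_x$ adapted to it and a small control weight. Square integrable forces and velocity tracking are not covered.
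\end{abstract}
\hrule
\bigskip

\section{Introduction}
Let $\Omega\subset\R^3$ be a bounded connected open set with smooth boundary, and let $\nu,T,\alpha>0$. We are concerned with the optimal control problem
$$
(\mathbf P)\qquad \textbf{Minimize}\quad J(y,u)=\frac12\int_0^T\!\!\int_\Omega|\curl(y-y^0)|^2dxdt+\frac\alpha2\int_0^T|u(t)|_U^2dt
$$
subject to the Navier-Stokes equations with the no-slip condition,
\begin{equation}\label{ns}
y'+\nu Ay+B(y)=Du+f,\qquad y(0)=0,
\end{equation}
and to the state constraint
\begin{equation}\label{sc}
y(t)\in K,\qquad \forall t\in[0,T].
\end{equation}
The controls range over $\UU=L^2(0,T;U)$, where $U$ is a Hilbert space.

The notation is the usual one. The spaces $H$ and $V$ are the closures of the smooth compactly supported solenoidal fields in $L^2(\Omega)^3$ and $H^1_0(\Omega)^3$. Their norms are $|y|$ and $\|y\|=|\nabla y|=|\curl y|$, and $|y|_q$ is the $L^q$ norm. We write $P$ for the projection on $H$ and $A$ for the Stokes operator. We set $B(y,z)=P(y\cdot\nabla)z$, $B(y)=B(y,y)$, $B'(y)z=B(y,z)+B(z,y)$ and $b(y,z,w)=\langle B(y,z),w\rangle$.

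A \emph{Leray-Hopf solution} with force $g\in L^2(0,T;V')$ is a weak solution $y\in C_w([0,T];H)\cap L^2(0,T;V)$ of $y'+\nu Ay+B(y)=g$, $y(0)=0$, such that
\begin{equation}\label{en}
\frac12|y(t)|^2+\nu\int_s^t\|y\|^2\le\frac12|y(s)|^2+\int_s^t\langle g,y\rangle
\end{equation}
for $s=0$ and almost every $s>0$, and for all $t\ge s$. A pair $(y,u)$ is admissible for (P) if $y$ is a Leray-Hopf solution with force $Du+f$ and (\ref{sc}) holds. The problem is thus defined for all data in the \emph{energy class}
$$
f\in L^2(0,T;V'),\qquad y^0\in L^2(0,T;V).
$$

In 2-D, optimality conditions for vorticity costs go back to Abergel and Temam \cite{AT}. In 3-D, existence and optimality conditions have usually been obtained in different classes. Liu \cite{Liu} takes $f\in L^2(0,T;H)$ and proves existence among weak solutions. His maximum principle, with a measure multiplier for (\ref{sc}), concerns strong solutions on a short time interval. The states are also strong in \cite{W}, while Casas and Chrysafinos \cite{CC} alter the cost so that a state of finite cost is strong. When every square integrable force is available as a control, one can vary the state directly, as in the theory of singular systems \cite{F,Lions} (see Remark 1). For other controls one would like to know whether an optimal weak solution must satisfy the maximum principle, at least in a weak form. We know of no earlier counterexample.

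Our main results give a negative answer in the energy class. Theorem 2 applies to every control operator satisfying hypothesis (ii) below, in particular to localized controls and to finitely many smooth actuators. It gives arbitrarily small data, with $f\in L^1(0,T;H)\cap L^2(0,T;V')$, for which the optimal pair is unique and has no multiplier. The optimal state satisfies the energy equality and is smooth except at one point $(x_0,\tau)$. The adjoint equation has exactly one solution, but that solution does not give the optimal control. The reason is that the singular point acts like a state constraint $y(x_0,\tau)=0$, which is absent from (P).

Theorem 3 shows that the failure need not be confined to the singular time. For a suitable single actuator and small $\tau$, every $u^*\in H^\sigma(0,\tau)$, $0<\sigma<1/2$, is the unique optimal control when $\alpha$ is small and the force $f\in L^2(0,T;V')$ is adapted to $u^*$. The optimal state is the same for all these controls, and it vanishes on $[0,\tau]$. In particular the normal optimality system can fail on every subinterval of an interval on which the optimal flow is smooth.

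Both theorems use the vorticity cost and forces outside $L^2(0,T;H)$. They do not contradict the results quoted above. They leave open the case $f\in L^2(0,T;H)$, and the case of velocity tracking.

The singularity is built from a train of short unstable pulses at shrinking scales. A pulse amplifies any ambient velocity that is not extremely small, until a definite amount of tracking error has been produced. The unstable profile comes from the vortex ring of Albritton, Bru\'e and Colombo \cite{ABC}, which rests on Vishik's vortex \cite{V}. In \cite{ABC,ABC2} it yields two solutions with the same force. Here we need a lower bound for \emph{all} Leray-Hopf solutions under \emph{all} small controls, including solutions which earlier pulses may already have made singular. We obtain it by adapting two classical tools: the invariant cone argument for nonlinear instability (see \cite{H}), and the Fourier splitting of Schonbek \cite{S} in its spectral form \cite{KM}. Theorem 3 also uses a quadratic drift, of the kind known as an obstruction to controllability \cite{BM}. For other forced singularities, which we do not use, see \cite{GG} and the account in \cite{LR} of blow-up with a smooth force.

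In Section 2 we construct the singular reference flow. In Section 3 we prove the two counterexamples, and Section 4 contains examples.

We work under the following hypotheses.

\smallskip\noindent
(i) $K\subset H$ is closed and convex, and $0\in\operatorname{int}K$. The choice $K=H$ is allowed.

\noindent
(ii) $D\in L(U,H)$, $D\ne0$, and there is a nonempty open set $O\subset\Omega$ such that $u\mapsto(\curl Du)|_O$ is bounded from $U$ to $H^1(O)^3$.

\head{Definition 1.} Let $(y^*,u^*)$ be admissible, with $y^*\in C([0,T];H)$. A \emph{multiplier} is a nonzero triple $(\lambda_0,p,d\omega)$, where $\lambda_0\ge0$, $p\in L^2(0,T;H)$ and $d\omega$ is a bounded $H$-valued measure on $[0,T]$, with three properties. First,
\begin{equation}\label{max}
D^*p(t)=\lambda_0\alpha u^*(t)\quad\text{a.e. in }(0,T).
\end{equation}
Second, for all $\varphi\in C^1([0,T];D(A))$ with $\varphi(0)=0$,
\begin{equation}\label{adj}
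\begin{split}
&\int_0^T\langle p,\varphi'+\nu A\varphi+B'(y^*)\varphi\rangle dt\\
&\qquad=-\lambda_0\int_0^T\langle\curl(y^*-y^0),\curl\varphi\rangle dt-\int_0^T\langle d\omega,\varphi\rangle .
\end{split}
\end{equation}
Third, $\int_0^T\langle d\omega,y^*-z\rangle\ge0$ for all continuous $z:[0,T]\to K$.

\medskip
The conclusion of \cite[Theorem 2]{Liu} gives such a triple with $\lambda_0=1$. Definition 1 asks for less, since it allows $\lambda_0=0$ and takes the adjoint equation by transposition.

Writing $y(t)=\nu\tilde y(\nu t)$ and $u(t)=\nu\tilde u(\nu t)$ turns (P) into a problem of the same form with unit viscosity. So we take $\nu=1$ from now on. We shall use the following standard facts (see \cite{So,T}).

A \emph{strong solution} on an interval $I$ is an element $X$ of $S(I)=W^{1,2}(I;H)\cap L^2(I;D(A))$, and its force is $g_X=X'+AX+B(X)$. Given $X_0\in V$ and $g$ with $\|X_0\|^2+\int|g|^2\le M$, a strong solution exists for a time $cM^{-2}$ and satisfies $\|X\|^2\le CM$. For small data it exists on $[0,T]$ and depends on the data in a Lipschitz way.

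Let $y$ be a Leray-Hopf solution with force $g$. By (\ref{en}) and weak continuity,
$$
d(t)=\operatorname*{ess\,lim}_{s\downarrow t}|y(s)|^2-|y(t)|^2
$$
exists for $t<T$, is nonnegative, and vanishes at $t=0$ and almost everywhere. Inequality (\ref{en}) holds for all $s\le t<T$ if $|y|^2$ is replaced by $|y|^2+d$. For $X\in S(I)$ put
$$
N_X(t)=\big(|y(t)-X(t)|^2+d(t)\big)^{1/2}.
$$
The computation behind weak-strong uniqueness gives, with $w=y-X$ and for all $s\le t<T$ in $I$,
\begin{equation}\label{rel}
\frac12N_X(t)^2+\int_s^t\|w\|^2\le\frac12N_X(s)^2+\int_s^t\big(\langle g-g_X,w\rangle+b(w,w,X)\big).
\end{equation}
Since $|b(w,w,X)|\le C|X|_3\|w\|^2$, there is $\kappa>0$ such that $\sup_I|X|_3\le\kappa$ implies
\begin{equation}\label{rel2}
N_X(t)^2+\int_s^t\|y-X\|^2\le N_X(s)^2+2\int_s^t\|g-g_X\|_{V'}^2 .
\end{equation}
Finally, the Stokes semigroup is analytic in $L^q$ \cite{G}. By interpolation and duality, for $1<q<\infty$, $q\le q_1\le\infty$ and bounded $t>0$, the operator norms from $L^q$ to $L^{q_1}$ satisfy
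\begin{equation}\label{sg}
\|e^{-tA}P\|+t^{\frac12}\|\nabla e^{-tA}P\|+t^{\frac12}\|e^{-tA}P\dv\|\le Ct^{-\frac32(\frac1q-\frac1{q_1})}.
\end{equation}

\section{Existence of a singular reference flow}
For $v\in\UU$ with $|v|_\UU\le\varepsilon_0$, let $Z,\bar Z\in S([0,T])$ be the solutions of
\begin{equation}\label{Z}
Z'+AZ+B(Z)=Dv,\qquad \bar Z'+A\bar Z=Dv,\qquad Z(0)=\bar Z(0)=0 .
\end{equation}
We take $\varepsilon_0\le1$ so small that $Z$ exists, $\|Z\|\le1/2$ and $|Z|_3\le\kappa/2$, and we shall decrease $\varepsilon_0$ when needed. In $S([0,T])$, both $Z$ and $\bar Z$ have norm at most $C|v|_\UU$, and $Z-\bar Z$ has norm at most $C|v|_\UU^2$. By Lemma 1 below they are continuous on $O\times[0,T]$.

\head{Theorem 1.} {\itshape Assume (ii). Let $\tau\in(0,T)$, $\gamma>1$ and $x_1,\dots,x_m\in O$. There are $\varepsilon_0,c,C>0$ and, for every large integer $k_0$, a solenoidal field $Y$ with the following properties.

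\smallskip\noindent
{\rm(a)} $Y$ vanishes for $t\le\tau$, and it is smooth on $\bar\Omega\times[0,T]$ except at the points $(x_i,\tau)$. It belongs to $C([0,T];H)\cap L^2(0,T;V)$. The force $F=Y'+AY+B(Y)$ belongs to $L^2(0,T;V')$, and also to $L^1(0,T;H)$ if $\gamma<2$. All these norms tend to $0$ as $k_0\to\infty$. The field $Y$ is a Leray-Hopf solution with force $F$, and it satisfies the energy equality.

\smallskip\noindent
{\rm(b)} Let $|v|_\UU\le\varepsilon_0$, and let $y$ be any Leray-Hopf solution with force $F+Dv$. Then $y=Z$ on $[0,\tau]$. If $l=2^{-k}$ with $k\ge k_0$, and
\begin{equation}\label{thr}
\max_i|Z(x_i,t)|\ge C\big(l^{7\gamma/10}+|v|_\UU\,l^{\gamma/2}\big),\qquad\forall t\in[\tau+l,\tau+2l],
\end{equation}
then}
\begin{equation}\label{cost}
\EE(y):=\int_0^T\|y-Y\|^2dt\ge c\,l .
\end{equation}

The proof takes four lemmas. The first gives the interior regularity of $Z$.

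\head{Lemma 1.} {\itshape For $x,x'$ in a fixed compact subset of $O$ and $t,t'\in[0,T]$,}
\begin{gather}
|Z(x,t)|\le C|v|_\UU,\qquad |Z(x,t)-\bar Z(x,t)|\le C|v|_\UU^2,\label{Z1}\\
|Z(x,t)-Z(x',t')|\le C|v|_\UU\big(|x-x'|+|t-t'|^{1/2}\big).\label{Z2}
\end{gather}
{\bf Proof:} The vorticity $\zeta=\curl Z$ satisfies $\zeta(0)=0$ and
\begin{equation}\label{vor}
\zeta'-\Delta\zeta=(\zeta\cdot\nabla)Z-(Z\cdot\nabla)\zeta+\curl Dv,\qquad \Delta Z=-\curl\zeta .
\end{equation}
Spatial norms below are taken on relatively compact subsets of $O$, which shrink at each step. The bounds are $C|v|_\UU$ unless stated otherwise.

The quadratic term is the divergence of a tensor bounded by $2|Z||\zeta|$, and $Z\in L^\infty L^6$. Apply Duhamel's formula in $\R^3$ to a cutoff of $\zeta$. It shows that $\zeta\in L^\infty L^q$ implies $\zeta\in L^\infty L^{q_1}$ whenever $2\le q\le q_1\le4$ and $1/q_1>1/q-1/6$. We use this with $(q,q_1)=(2,8/3)$ and $(8/3,4)$. Elliptic regularity then gives $Z\in L^\infty W^{1,4}$, so $Z$ is locally bounded.

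Since $\nabla\zeta\in L^2L^2$, the right side of the heat equation in (\ref{vor}) now lies in $L^2L^2$. Hence $\zeta\in L^\infty H^1\cap L^2H^2$ and $Z\in L^\infty H^2\cap L^2H^3$. It follows that $(Z\cdot\nabla)Z$ has norm at most $C|v|_\UU^2$ in $L^2H^2$. By (ii) the right side lies in $L^2H^1$, so $\zeta\in L^\infty H^2$ and $\zeta'\in L^2H^1$. As $Z'\in L^2L^2$, we obtain $Z\in L^\infty H^3$ and $Z'\in L^2H^2$. This proves (\ref{Z2}) and the first bound in (\ref{Z1}).

Finally, $\curl(Z-\bar Z)$ solves the heat equation with zero initial value. Both this function and its source have norm at most $C|v|_\UU^2$ in $L^2H^1$. So $Z-\bar Z$ has the same bound in $L^\infty H^2$. $\sharp$

\medskip
The next lemma gives the shape of a pulse. Let $H_0$ be the space of solenoidal fields in $L^2(\R^3)^3$, with projection again denoted by $P$, and let $B_1$ be the unit ball. The linear response of a solenoidal field $\Theta$ to a constant ambient velocity $e\in\R^3$ is governed by
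\begin{equation}\label{lin}
h'=\Delta h-P\dv(h\otimes\Theta+\Theta\otimes h)-(e\cdot\nabla)\Theta\qquad\text{in }H_0 .
\end{equation}

\head{Lemma 2.} {\itshape There are a bounded projection $\Pi$ of finite rank in $H_0$, a time $t_1>0$ and a smooth solenoidal field $\Theta$ on $\R^3\times[0,\infty)$ with the following properties. The field $\Theta$ is supported in $B_1$, vanishes near $t=0$, and is steady for $t\ge t_1$. For each $M>0$, every sufficiently large $L$ satisfies
\begin{equation}\label{gap}
|\Pi h(s+L)|\ge|(I-\Pi)h(s+L)|+M
\end{equation}
for all solutions of (\ref{lin}) of the two kinds

{\rm(A)} $s=0$, $h(0)=0$, $|e|=1$, $|e_1|\ge1/2$;

{\rm(B)} $s\ge t_1$, $e=0$, $|h(s)|\le1$, $|\Pi h(s)|\ge1/2$.}

\head{Proof: Step 1} (a steady unstable flow). Let $\rho$ be the distance to the $x_3$-axis and $e_\theta$ the azimuthal unit vector. Let $\mathscr X$ be the space of complex axisymmetric fields $\zeta=\zeta^\theta e_\theta$ in $L^2(\R^3)^3$, and let $z[\zeta]\in\dot H^1\subset L^6$ be the Biot-Savart velocity of $\zeta$.

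We quote the following result from \cite[Section 2.3 and Proposition 2.6]{ABC}. There is a real smooth solenoidal field $\bar\Phi$, axisymmetric without swirl and compactly supported away from the axis, whose linearized Euler operator $\mathcal M+\mathcal K$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$ and a compactly supported eigenfunction in $\mathscr X$. Here, with $\bar\zeta=\curl\bar\Phi$,
$$
\mathcal M\zeta=-\rho\,\bar\Phi\cdot\nabla(\zeta^\theta/\rho)\,e_\theta,\qquad
\mathcal K\zeta=-\rho\,z[\zeta]\cdot\nabla(\bar\zeta^\theta/\rho)\,e_\theta .
$$
We add viscosity by a perturbation argument, as \cite{ABC} does for the self-similar operator.

The operator $\mathcal K$ is compact by Rellich's theorem. Renorm $\mathscr X$ with a smooth positive weight that depends only on $\rho$, equals $\rho^{-2}$ near the support of $\bar\Phi$, and is constant for small and for large $\rho$. Then $\mathcal M$ is skew-adjoint, and $\|e^{t(\eta\Delta+\mathcal M)}\|\le e^{C\eta t}$ for $\eta\ge0$. These semigroups converge strongly to $e^{t\mathcal M}$ as $\eta\to0$, by Duhamel's formula for smooth compactly supported data. Taking Laplace transforms and using compactness, we find that
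$$
T_\eta(\mu)=I-(\mu-\eta\Delta-\mathcal M)^{-1}\mathcal K
$$
converges in norm to $T_0(\mu)$, locally uniformly in $\operatorname{Re}\mu>0$.

The operator $T_0(\mu)$ is invertible for large $\operatorname{Re}\mu$. By the analytic Fredholm theorem it is invertible on a small circle around $\lambda$. Suppose $T_\eta$ were invertible inside this circle for a sequence $\eta\to0$. The maximum modulus principle would then bound $T_\eta(\lambda)^{-1}$ uniformly, which is impossible because $T_0(\lambda)$ has a kernel. Hence there are $\eta>0$, $\operatorname{Re}\mu>0$ and $\zeta\ne0$ such that, with $z=z[\zeta]$,
$$
(\mu-\eta\Delta)\zeta=(\mathcal M+\mathcal K)\zeta=-\curl\dv(z\otimes\bar\Phi+\bar\Phi\otimes z).
$$
Thus $z=-(\mu-\eta\Delta)^{-1}P\dv(z\otimes\bar\Phi+\bar\Phi\otimes z)\in H^2$. With $\Phi=\bar\Phi/\eta$, the operator
$$
\mathcal Lh=\Delta h-P\dv(h\otimes\Phi+\Phi\otimes h)
$$
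in $H_0$ has the eigenvalue $\mu/\eta$.

This operator is a relatively compact perturbation of $\Delta$. So it generates an analytic semigroup, and its spectrum in the open right half-plane consists of isolated eigenvalues of finite multiplicity. Let $\Pi$ be the spectral projection onto the eigenvalues of largest real part; it is a real operator. There are $0<\beta_1<\beta_2$ such that
\begin{equation}\label{dich}
|e^{t\mathcal L}(I-\Pi)h|\le Ce^{\beta_1t}|h|,\qquad|e^{t\mathcal L}\Pi h|\ge ce^{\beta_2t}|\Pi h|,\qquad t\ge0 .
\end{equation}
This proves (\ref{gap}) in case (B), for any $\Theta$ that equals $\Phi$ when $t\ge t_1$.

\head{Step 2} (coupling to the ambient velocity). Take $\Theta=\varepsilon\Psi+\chi(t)\Phi$. Here $\Psi\in C_c^\infty(\R^3\times(0,1))^3$ is solenoidal, and $\chi$ increases smoothly from $0$ to $1$ on $[1,t_1]$. Let $\Sigma$ be the propagator of (\ref{lin}) with $e=0$ from time $1$ to time $t_1$. It tends strongly to $I$ as $t_1\downarrow1$, so we can fix $t_1$ with $\Pi\Sigma\ne0$.

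If $h(0)=0$ and $|e|=1$, then for $t\ge t_1$ we have $|(I-\Pi)h(t)|\le Ce^{\beta_1t}$ and
$$
\Pi h(t)=e^{(t-t_1)\mathcal L}\Xi(e)+\mathcal L^{-1}\Pi(e\cdot\nabla)\Phi,\qquad\Xi(e)=\Pi\Sigma h(1)+\Xi_0(e).
$$
The inverse is taken on the range of $\Pi$. The maps $\Xi,\Xi_0$ are linear, and $\Xi_0$ does not depend on $\varepsilon$ or $\Psi$.

Suppose that $\Xi=0$ for every $\varepsilon$ and $\Psi$. Differentiating at $\varepsilon=0$ gives
$$
\Pi\Sigma\int_0^1e^{(1-t)\Delta}\partial_1\Psi(t)\,dt=0 .
$$
Concentrating $\Psi$ near $t=1$, we get $\Pi\Sigma\,\partial_1\Psi_0=0$ for every solenoidal $\Psi_0\in C_c^\infty(\R^3)^3$. The fields $\partial_1\Psi_0$ are dense in $H_0$, so $\Pi\Sigma=0$, a contradiction.

Fix $\varepsilon,\Psi$ with $\Xi\ne0$. After a rotation, $|\Xi(e)|\ge c|e_1|$. Now (\ref{dich}) proves (\ref{gap}) in case (A). A rescaling $\Theta\mapsto R\,\Theta(Rx,R^2t)$ puts the support in $B_1$ and preserves all these properties, with new constants. $\sharp$

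\medskip
Let $\Theta_1=\Theta$, and let $\Theta_2,\Theta_3$ be rotated copies for which the component $e_2$ or $e_3$ plays the role of $e_1$. Fix a smooth function $\chi_0$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[-1/2,\infty)$. For small $r>0$ put $n=(\log r)^2$. The \emph{pulse} with centre $x_0$, starting time $t_0$, scale $r$ and type $j$ is
\begin{equation}\label{pulse}
Y(x,t)=\frac1r\,\chi_0\Big(\frac{t-t_0}{r^2}-n\Big)\,\Theta_j\Big(\frac{x-x_0}r,\frac{t-t_0}{r^2}\Big),
\end{equation}
extended by zero for $t<t_0$. It is supported in $B(x_0,r)\times[t_0,t_0+nr^2]$. There $|Y|\le Cr^{-1}$, $|\nabla Y|\le Cr^{-2}$ and $|\partial_tY-\Delta Y+(Y\cdot\nabla)Y|\le Cr^{-3}$ pointwise. Since $L^{6/5}$ embeds in $H^{-1}$,
\begin{equation}\label{size}
\begin{gathered}
|Y(t)|^2\le Cr,\qquad|Y(t)|_{6/5}\le Cr^{3/2},\\
\int\big(\|Y\|^2+\|g_Y\|_{V'}^2\big)dt\le Cnr,\qquad\int|g_Y|\,dt\le Cnr^{1/2}.
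\end{gathered}
\end{equation}

\head{Lemma 3.} {\itshape For each $x_0\in\Omega$ there is $\delta>0$ with the following property. Let $Y$ be a pulse (\ref{pulse}) with $r\le\delta$, and let $I=[t_0,t_0+nr^2]\subset[0,T)$. Let $X\in S(I)$ with $\|X\|\le1$. Let $y$ be a Leray-Hopf solution whose force on $I$ is $g_X+g_Y$, with $N_X(t_0)=0$. Suppose that some $a\in\R^3$ satisfies
\begin{equation}\label{wind}
r\le|a|\le1,\qquad|a_j|\ge|a|/2,\qquad\sup_I\|X-a\|_{L^6(B(x_0,r))}\le\delta|a|r^{1/2}.
\end{equation}
Then $\int_I\|y-Y\|^2dt\ge\delta r$.}

\head{Proof:} We may take $j=1$. Replace each field $z$ by $rz(x_0+rx,t_0+r^2t)$, keep its name, and extend it by zero to $\R^3$. Then $Y=\Theta$ for $0\le t\le n-1$, and we use only these times. The rescaled $X$ satisfies
$$
|X|_3\le C,\qquad|X|_6\le Cr^{1/2},\qquad\|X-ra\|_{L^6(B_1)}\le\delta r|a| .
$$
Put $w=y-X-\Theta$ and $N=N_{X+\Theta}$. Up to a gradient, $w$ satisfies
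\begin{equation}\label{weq}
w'-\Delta w+\dv\big(w\otimes w+w\otimes(X+\Theta)+(X+\Theta)\otimes w+X\otimes\Theta+\Theta\otimes X\big)=0
\end{equation}
in the rescaled domain. By (\ref{rel}),
\begin{equation}\label{wen}
\frac12N(t)^2+\int_s^t|\nabla w|^2\le\frac12N(s)^2+\int_s^t\big(b(w,w,X+\Theta)+b(X,w,\Theta)+b(\Theta,w,X)\big).
\end{equation}
Call a time $t$ \emph{aligned} if $N(t)\le2|\Pi w(t)|$.

\head{Step 1} (linearization). Fix $L$. Consider a sequence of such configurations on intervals $[s,s+L]$, where either $s=0$ throughout or $s\ge t_1$ throughout. In the second case we translate time so that $s$ is fixed. Suppose that $r\to0$ and that, for some positive numbers $\beta\to0$ and some $e\in\R^3$,
$$
N(s)\le\beta,\qquad X/\beta\to e\ \text{ in }L^\infty(s,s+L;L^6(B_1)).
$$
We claim that, along a subsequence, $w(t)/\beta\rightharpoonup h(t)$ in $H_0$ for each $t$, where $h$ solves (\ref{lin}), and that
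\begin{equation}\label{lim}
|h(s+L)|\le\liminf\frac{N(s+L)}\beta\le\limsup\frac{N(s+L)}\beta\le|h(s+L)|+1 .
\end{equation}

Indeed, $|b(w,w,X)|\le Cr^{1/2}|w|^{1/2}|\nabla w|^{3/2}$. So (\ref{wen}) and Gronwall's inequality bound $w/\beta$ in $L^\infty L^2\cap L^2H^1$. By (\ref{weq}), the functions $\langle w/\beta,\varphi\rangle$ are equicontinuous for each solenoidal $\varphi\in C_c^\infty(\R^3)^3$. A subsequence of $w/\beta$ therefore converges weakly at each time. Together with the $L^2H^1$ bound, this gives strong convergence in $L^2(B_1\times(s,s+L))$. The rescaled domains exhaust $\R^3$, so the limit $h$ solves (\ref{lin}). It lies in $L^2H^1$, hence it satisfies the energy equality of that equation.

Divide (\ref{wen}) by $\beta^2$. The last integral converges to the corresponding integral in the energy equality for $h$, and the dissipation is lower semicontinuous. Hence
$$
\limsup N(s+L)^2/\beta^2\le1+|h(s+L)|^2-|h(s)|^2,
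$$
and (\ref{lim}) follows.

Since $\Pi$ has finite rank, $\Pi w(t)/\beta\to\Pi h(t)$ strongly. Suppose that $h$ satisfies (\ref{gap}) with $M\ge3$. Then $M\le|h(s+L)|\le2|\Pi h(s+L)|-M$. By (\ref{lim}), far enough along the subsequence,
\begin{equation}\label{concl}
s+L\text{ is aligned},\qquad N(s+L)\ge(M-1)\beta .
\end{equation}

\head{Step 2} (growth). Take $L$ from Lemma 2 with $M=3$. For all sufficiently small $\varepsilon>0$ the following holds. Suppose that $r\le\varepsilon$, that $s\ge t_1$ is aligned, and that
\begin{equation}\label{step}
0<N(s)\le\varepsilon,\qquad\sup_t\|X\|_{L^6(B_1)}\le\varepsilon N(s).
\end{equation}
Then $s+L$ is aligned and $N(s+L)\ge2N(s)$. Otherwise we apply Step 1 to counterexamples with $\varepsilon\to0$, taking $\beta=N(s)$. The limit is of kind (B), and (\ref{concl}) gives a contradiction. We fix such an $\varepsilon<1$, small enough also for Step 3.

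Take $L_0\ge t_1$ from Lemma 2 with $M=1+3/\varepsilon$. If $\delta$ is small enough, then $L_0$ is aligned and $3r|a|/\varepsilon\le N(L_0)\le\varepsilon$. Otherwise we apply Step 1 to counterexamples with $\delta\to0$, taking $s=0$ and $\beta=r|a|$. Along a subsequence the limit is of kind (A), and (\ref{lim}) and (\ref{concl}) give a contradiction.

Since $\|X\|_{L^6(B_1)}\le3r|a|$, condition (\ref{step}) holds at $s=L_0$. From then on $N$ at least doubles in each step of length $L$, until it exceeds $\varepsilon$. As $N(L_0)\ge r^2$, this happens by the time $C|\log r|$, which is less than $n-1$ for small $r$. So there is $s\le n-1-L$ satisfying (\ref{step}) and $N(s+L)\ge\max\{\varepsilon,2N(s)\}$.

\head{Step 3} (the cost). By (\ref{wen}), (\ref{step}) and the bound $|X+\Theta|_3\le C$,
$$
N(s+L)^2\le(1+CL\varepsilon^2)N(s)^2+C\int_s^{s+L}|\nabla w|^2 .
$$
Here $C$ does not depend on $\varepsilon$, so we may assume $CL\varepsilon^2\le1$. Then $\int_s^{s+L}|\nabla w|^2\ge c\varepsilon^2$. In the original variables this says $\int_I\|y-X-Y\|^2\ge c\varepsilon^2r$. Since $\int_I\|X\|^2\le nr^2$, the lemma follows after decreasing $\delta$. $\sharp$

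\medskip
We now define the field $Y$ of Theorem 1. For $k\ge k_0$ put
$$
l_k=2^{-k},\qquad I_k=[\tau+l_k,\tau+2l_k],\qquad r_k=\frac{l_k}{6m\lceil l_k^{1-\gamma}\rceil},\qquad n_k=(\log r_k)^2 .
$$
Thus $r_k$ is comparable to $l_k^\gamma$, and $n_k$ to $k^2$. Leave the first half of $I_k$ empty. Divide the second half into $\lceil l_k^{1-\gamma}\rceil$ equal \emph{rounds}, and each round into $3m$ \emph{windows} of length $r_k$. Label the windows of a round by the pairs $(i,j)$, $1\le i\le m$, $1\le j\le3$. At the start of the window $(i,j)$, place a pulse with centre $x_i$, scale $r_k$ and type $j$. Let $Y$ be the sum of all the pulses.

For large $k_0$ the pulses lie in $O\times(\tau,T)$, and each occupies only a small initial part of its window. Summing (\ref{size}) over the $l_k/(2r_k)$ windows of $I_k$ gives
\begin{equation}\label{budget}
\int_{I_k}\big(\|Y\|^2+\|F\|_{V'}^2\big)\le Cn_kl_k,\qquad\int_{I_k}|F|\le Cn_kl_k^{1-\gamma/2}.
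\end{equation}

Once a pulse has amplified a perturbation, we no longer know that $y$ is regular. The next lemma shows that what remains of the perturbation is nevertheless small when the next pulse starts.

\head{Lemma 4.} {\itshape Let $k_0$ be large and $k\ge k_0$. Let $|v|_\UU\le\varepsilon_0$, and let $y$ be a Leray-Hopf solution with force $F+Dv$. Then $N_Z\le Cr_k^{17/10}$ on the empty half of $I_k$ and on the second half of each window of $I_k$.}

\head{Proof:} We drop the index $k$. The constants do not depend on $k,k_0,v,y$.

\head{Step 1} (a strong comparison solution). By (\ref{rel2}) and (\ref{budget}),
\begin{equation}\label{crude}
\sup_{[0,\tau+2l]}N_Z^2+\int_0^{\tau+2l}\|y-Z\|^2\le Cnl .
\end{equation}
So the empty half of $I_k$ contains a time $t_*$ with $d(t_*)=0$ and $\|y(t_*)\|^2\le Cn$. Since $n^2l$ is small, there is a strong solution $X$ on $[t_*,\tau+2l]$ with force $Dv$, with $X(t_*)=y(t_*)$ and $\|X\|^2\le Cn$. Apply (\ref{rel2}) to $X-Z$, and then to $y-Z$ on the empty half. This gives
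\begin{equation}\label{XZ}
|X(t)-Z(t)|\le N_Z(t_*)\le N_Z(\tau+l).
\end{equation}
By interpolation, $|X-Z|_3\le C(n^2l)^{1/4}$. Hence $|X|_3\le\kappa$, and (\ref{rel2}) holds for $N_X$, with $g-g_X=F$.

\head{Step 2} (low frequencies). Put $W=y-X$ and $w=W-Y$. Then $w(t_*)=0$ and
$$
w'+Aw+B'(X)w=-P\dv G,\qquad G=W\otimes W-Y\otimes Y+X\otimes Y+Y\otimes X .
$$
By (\ref{size}), $|G|_1\le N_X^2+Cr$ during a pulse, and $|G|_1\le N_X^2$ at other times. Let $E_\lambda$ be the spectral projection of $A$ on $[0,\lambda]$. We claim that, for $\lambda\ge1/l$,
\begin{equation}\label{low}
|E_\lambda w(t)|\le C\int_{t_*}^t(t-s+\lambda^{-1})^{-5/4}|G(s)|_1\,ds .
\end{equation}

Let $\varphi\in E_\lambda H$ and $t'=t+1/\lambda$. Replace $X$ by zero on $(t,t']$, and solve
$$
-q'+Aq=P\Big((X\cdot\nabla)q+\sum_iX_i\nabla q_i\Big),\qquad q(t')=e^{A/\lambda}\varphi .
$$
Then $q(t)=\varphi$, $|q(t')|\le3|\varphi|$ and $q\in S([t_*,t'])$. By (\ref{sg}), the operator $\nabla e^{-sA}P$ has norm at most $Cs^{-3/4}$, both from $L^{3/2}$ to $L^2$ and from $L^6$ to $L^\infty$. Moreover $l^{1/4}\sup|X|_6$ is small. Iterating Duhamel's formula therefore gives, for $s<s'$,
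$$
|\nabla q(s)|\le C(s'-s)^{-1/2}|q(s')|,\qquad|\nabla q(s)|_\infty\le C(s'-s)^{-3/4}|q(s')|_6 .
$$
We combine these at the midpoint of $[s,t']$, using $V\subset L^6$, and obtain $|\nabla q(s)|_\infty\le C(t'-s)^{-5/4}|\varphi|$. Since $\langle w(t),\varphi\rangle=\int_{t_*}^t\int_\Omega G:\nabla q$, this proves (\ref{low}).

\head{Step 3} (induction on the windows). We show that each window of $I_k$ satisfies
\begin{equation}\label{ind}
\int_{\rm window}|G|_1\le n^8r^3,\qquad N_X\le r^{17/10}\ \text{on its second half}.
\end{equation}
Assume this for all earlier windows of $I_k$, and shift time so that the current window is $[0,r]$. Then $N_X(0)\le r^{17/10}$; for the first window $N_X(0)=0$. By (\ref{rel2}) and (\ref{size}), $N_X^2\le Cnr$ on $[0,r]$.

Put $\theta=n^6r^2$, so that $2\theta<r/2$. On $[\theta,r]$ we have $Y=0$ and $F=0$, so $W=w$ and $N_X$ is nonincreasing. Also
\begin{equation}\label{init}
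\int_0^{2\theta}|G|_1\le Cn^7r^3,\qquad t^{5/4}N_X(t)\le Cn^8r^3\quad\text{for }\theta\le t\le2\theta .
\end{equation}
Let $\bar t\le r$ be the largest time with $\int_0^{\bar t}|G|_1\le n^8r^3$. Since $n$ is large, $\bar t>2\theta$.

Take $t\in[2\theta,\bar t\,]$ and $\lambda=32/t$. Splitting the integral in (\ref{low}) into windows gives
$$
\sup_{[t/2,t]}|E_\lambda W|\le Cn^8r^3\Big(2\lambda^{5/4}+\sum_{i\ge1}(ir)^{-5/4}\Big)\le Cn^8r^3t^{-5/4}.
$$
We have $\|W\|^2\ge\lambda(|W|^2-|E_\lambda W|^2)$, and $|W|=N_X$ almost everywhere. So (\ref{rel2}) gives
$$
N_X(t/2)^2\ge\int_{t/2}^t\|W\|^2\ge16\Big(N_X(t)^2-\sup_{[t/2,t]}|E_\lambda W|^2\Big).
$$
Consequently
$$
t^{5/4}N_X(t)\le2^{-3/4}(t/2)^{5/4}N_X(t/2)+Cn^8r^3 .
$$
Together with (\ref{init}), this yields $N_X(t)\le Cn^8r^3t^{-5/4}$ on $[\theta,\bar t\,]$. Therefore
$$
\int_0^{\bar t}|G|_1\le Cn^7r^3+Cn^{16}r^6\theta^{-3/2}\le Cn^7r^3<n^8r^3,
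$$
which forces $\bar t=r$. On $[r/2,r]$ we get $N_X\le Cn^8r^{7/4}\le r^{17/10}$. This proves (\ref{ind}).

\head{Step 4} (summation). By (\ref{XZ}) and (\ref{ind}),
$$
N_Z\le N_X+|X-Z|\le r_k^{17/10}+N_Z(\tau+l_k)
$$
on the second half of each window. In particular this holds at $\tau+2l_k$. By (\ref{crude}), $N_Z(\tau+l_k)\to0$ as $k\to\infty$. Since $l_k=2l_{k+1}$, summation gives
$$
N_Z(\tau+l_k)\le\sum_{k'>k}r_{k'}^{17/10}\le Cr_k^{17/10}.
$$
This proves the bound on the windows. On the empty half of $I_k$, $N_Z$ is nonincreasing. $\sharp$

\head{Proof of Theorem 1:} The bounds in (a) follow from (\ref{size}) and (\ref{budget}). Every point other than the $(x_i,\tau)$ has a neighbourhood that meets only finitely many pulses. On $[\tau+l_k,T]$ the field $Y$ is a smooth solution that starts from zero. Letting $k\to\infty$ gives the equation and the energy equality on $[0,T]$.

We turn to (b). Since $F=0$ on $[0,\tau]$, inequality (\ref{rel2}) gives $y=Z$ there. Assume (\ref{thr}), and write $r=r_k$. Consider a round of $I_k$ that starts at time $\hat t$. Choose $i$ for which $a=Z(x_i,\hat t)$ has the largest modulus, and then $j$ with $|a_j|\ge|a|/2$. Let $t_0$ be the start of the window $(i,j)$ of this round.

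On $[t_0-r/2,t_0]$ we have $F=0$, and $N_Z\le Cr^{17/10}$ by Lemma 4. By (\ref{rel2}), this interval contains a time at which $d=0$ and $\|y-Z\|\le Cr^{6/5}$. Let $X$ now be the strong solution with force $Dv$ that equals $y$ at this time. It exists throughout the window, and $\|X-Z\|\le Cr^{6/5}$. In particular $\|X\|\le1$ and $|X|_3\le\kappa$, so (\ref{rel2}) gives $N_X(t_0)=0$. By (\ref{Z2}), throughout the window,
$$
\|X-a\|_{L^6(B(x_i,r))}\le C\big(r^{7/10}+|v|_\UU\,r^{1/2}\big)r^{1/2}.
$$
Also $|a|\le1$ for small $\varepsilon_0$, by (\ref{Z1}). So (\ref{wind}) holds if the constant in (\ref{thr}) is large enough.

By Lemma 3, this round contributes at least $\delta r$ to $\EE(y)$, where $\delta$ is the least of the constants for $x_1,\dots,x_m$. There are $l/(6mr)$ rounds, and (\ref{cost}) follows. $\sharp$

\section{Failure of the maximum principle}
\noindent{\bf Theorem 2.} {\itshape Assume (i) and (ii), and let $\alpha>0$ and $\tau\in(0,T)$. There are a point $x_0\in O$ and data
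$$
f\in L^1(0,T;H)\cap L^2(0,T;V'),\qquad y^0\in C([0,T];H)\cap L^2(0,T;V),
$$
as small as we please in these spaces, such that:

\smallskip\noindent
{\rm(a)} Problem (P) has exactly one optimal pair $(y^*,u^*)$.

\noindent
{\rm(b)} The state $y^*$ equals $y^0$. It is smooth on $\bar\Omega\times[0,T]$ except at $(x_0,\tau)$, satisfies the energy equality, and stays in $\operatorname{int}K$.

\noindent
{\rm(c)} The control $u^*$ is not zero, and $(y^*,u^*)$ has no multiplier.}

\medskip
For a suitable single actuator the optimal control can be prescribed almost at will. Here the force is only claimed to lie in $L^2(0,T;V')$.

\head{Theorem 3.} {\itshape Assume (i). There are a field $\psi$, which is a sum of at most two eigenfunctions of $A$, and a number $\tau_0\in(0,T]$ such that the following holds with $U=\R$ and $Du=u\psi$.

For every $\tau\in(0,\tau_0)$ and $\sigma\in(0,1/2)$ there are a field $Y$ and a force $F\in L^2(0,T;V')$, as in Theorem 1(a), with this property. Let $u^*\in H^\sigma(0,\tau)$ be extended by zero to $(0,T)$, and take
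$$
y^0=Y,\qquad f=F-u^*\psi .
$$
Then $(Y,u^*)$ is the only optimal pair of (P) for all sufficiently small $\alpha>0$. The same is true for any given $\alpha>0$ if $\|u^*\|_{H^\sigma}$ is small enough.

Any eigenfunction $\psi$ with $B(\psi)\ne0$ can be used, and then $\tau_0=T$.}

\medskip
Both proofs take $y^0=Y$ and $f=F-Du^*$. We choose $k_0$ so large that $Y(t)\in\operatorname{int}K$ for all $t$. Then $(Y,u^*)$ is admissible, and its cost is $\frac\alpha2|u^*|_\UU^2$. If $(y,u)$ is admissible and $v=u-u^*$, then $y$ has force $F+Dv$, and
\begin{equation}\label{diff}
J(y,u)-J(Y,u^*)=\frac12\EE(y)+\alpha\langle u^*,v\rangle_\UU+\frac\alpha2|v|_\UU^2 .
\end{equation}
If $J(y,u)\le J(Y,u^*)$, then $|u|_\UU\le|u^*|_\UU$, and so
\begin{equation}\label{comp}
|v|_\UU\le2|u^*|_\UU .
\end{equation}
In each case we show that the other two terms of (\ref{diff}) dominate the linear one.

\head{Proof of Theorem 2: Step 1} (choice of the point). We claim that there are $x_0\in O$ and a unit vector $\xi$ such that the linear functional $v\mapsto\bar Z(x_0,\tau)\cdot\xi$ is not zero. Otherwise $e^{-tA}Du$ vanishes on $O$ for all $u\in U$ and $0<t<\tau$. Its curl solves the heat equation in $\Omega$, so it is analytic in $x$ and vanishes in all of $\Omega$. Then $\|e^{-tA}Du\|=0$, and hence $D=0$, contrary to (ii).

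By (\ref{Z1}) this functional is bounded. So there is $\hat u\in\UU$, $\hat u\ne0$, with
$$
\langle\hat u,v\rangle_\UU=\bar Z(x_0,\tau)\cdot\xi .
$$

\head{Step 2} (the hidden constraint). Apply Theorem 1 with the single point $x_0$ and $\gamma=3/2$. We claim that, after decreasing $\varepsilon_0$,
\begin{equation}\label{hid}
|Z(x_0,\tau)|\le C\big(\EE(y)+|v|_\UU^2\big)
\end{equation}
for $|v|_\UU\le\varepsilon_0$ and every Leray-Hopf solution $y$ with force $F+Dv$.

Put $s=|Z(x_0,\tau)|$. We may assume $s>M|v|_\UU^2$, where $M\ge1$ is a large constant. Choose $l=2^{-k}$ with $l\le s<2l$. Since $s\le C\varepsilon_0$, we can ensure that $s$ is small and $k\ge k_0$. For $t\in[\tau+l,\tau+2l]$, estimate (\ref{Z2}) gives
$$
|Z(x_0,t)|\ge s-C(s/M)^{1/2}(2s)^{1/2}\ge s/2 .
$$
The right side of (\ref{thr}) is at most $C(s^{21/20}+s^{5/4})\le s/2$. So $\EE(y)\ge cl\ge cs/2$, which proves (\ref{hid}).

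\head{Step 3} (optimality). Put $u^*=\varepsilon\hat u$ with $\varepsilon>0$ small. Let $(y,u)$ be admissible with $J(y,u)\le J(Y,u^*)$. By (\ref{comp}), $|v|_\UU\le\varepsilon_0$. By (\ref{Z1}) and (\ref{hid}),
$$
|\langle u^*,v\rangle_\UU|\le\varepsilon|Z(x_0,\tau)|+C\varepsilon|v|_\UU^2\le C\varepsilon\big(\EE(y)+|v|_\UU^2\big).
$$
If $C\varepsilon\max\{1,\alpha\}\le1/4$, then (\ref{diff}) gives $0\ge\frac14\EE(y)+\frac\alpha4|v|_\UU^2$. Hence $(y,u)=(Y,u^*)$. This proves (a), and (b) follows from Theorem 1(a). The data are small when $k_0$ is large and $\varepsilon$ is small.

\head{Step 4} (no multiplier). Let $(\lambda_0,p,d\omega)$ have the three properties in Definition 1. The set $Y([0,T])$ is a compact subset of $\operatorname{int}K$, so the third property gives $d\omega=0$. Since $y^*=y^0$, equation (\ref{adj}) becomes
\begin{equation}\label{adj0}
\int_0^T\langle p,\varphi'+A\varphi+B'(Y)\varphi\rangle dt=0 .
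\end{equation}
Let $\tau'\in(\tau,T)$. The field $Y$ is smooth for $t>\tau$, so we can solve $\varphi'+A\varphi+B'(Y)\varphi=p$ in $S([\tau',T])$ with $\varphi(\tau')=0$. Extend $\varphi$ by zero. It is a limit in $S([0,T])$ of test functions that vanish for $t\le(\tau+\tau')/2$, so it may be used in (\ref{adj0}). Thus $p=0$ on $(\tau',T)$, and hence on $(\tau,T)$.

Since $Y=0$ on $[0,\tau]$, identity (\ref{adj0}) now reads $\int_0^\tau\langle p,\varphi'+A\varphi\rangle dt=0$. The functions $\varphi'+A\varphi$ are dense in $L^2(0,\tau;H)$, so $p=0$. Finally (\ref{max}) and $u^*\ne0$ give $\lambda_0=0$. The triple is zero, and (c) follows. $\sharp$

\head{Proof of Theorem 3: Step 1} (the actuator). Let $(\varphi_i)$ be an orthonormal basis of eigenfunctions of $A$, and put
$$
\beta(i;j,k)=\langle B(\varphi_j,\varphi_k)+B(\varphi_k,\varphi_j),\varphi_i\rangle .
$$
If $B(\varphi_j)\ne0$ for some $j$, take $\psi=\varphi_j$ or any nonzero multiple of it. Since $B(\psi)\perp\psi$, there is $i\ne j$ with $\langle B(\psi),\varphi_i\rangle\ne0$.

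Otherwise $\beta(i;j,j)=0$ for all $i,j$. Polarizing $b(z,z,z)=0$ shows that the cyclic sum of $\beta(i;j,k)$ vanishes, so $\beta(j;j,k)=0$ as well. But $B$ is not identically zero on $V$: the computation in Example 3 below applies to a swirl supported in a small ball. Hence $\beta(i;j,k)\ne0$ for some distinct $i,j,k$, and we take $\psi=\varphi_j+\varphi_k$.

In both cases $\psi=\psi_1+\psi_2$, where $A\psi_1=\lambda_1\psi_1$ and $A\psi_2=\lambda_2\psi_2$. In the first case we set $\psi_2=0$ and $\lambda_2=\lambda_1$. There is an eigenfunction $\varphi$, orthogonal to $\psi_1$ and $\psi_2$, with $\langle B(\psi),\varphi\rangle>0$. Hypothesis (ii) holds with $O=\Omega$.

\head{Step 2} (the points). Let $g\in H$ be smooth in $\Omega$. Then $\curl e^{-tA}g$ is a square integrable solution of the heat equation in $\Omega\times(0,T)$ with smooth initial value. By interior regularity, $e^{-tA}g$ is bounded in $C^1$ on each compact subset of $\Omega$, uniformly for $0\le t\le T$. It is also bounded in $H$.

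Consequently $\langle z,\varphi\rangle$ can be approximated by Riemann sums, uniformly over $z=\psi_1$, $z=\psi_2$ and $z=e^{-tA}B(\psi)$, $0\le t\le T$. It vanishes for the first two fields and has a positive lower bound on the last family. We correct a good Riemann sum by small multiples of fixed combinations of point values, dual to the nonzero $\psi_i$. This gives a functional $\Gamma(z)=\sum_{i=1}^m\xi_i\cdot z(x_i)$, with $x_i\in\Omega$ and $\xi_i\in\R^3$, such that
\begin{equation}\label{Gam}
\Gamma(\psi_1)=\Gamma(\psi_2)=0,\qquad\Gamma\big(e^{-tA}B(\psi)\big)\ge c_0>0\quad\text{for }0\le t\le T .
\end{equation}
The functional $\Gamma$ does not depend on $\tau$.

\head{Step 3} (quadratic drift). We have $\bar Z=a_1\psi_1+a_2\psi_2$, where $a_i'+\lambda_ia_i=v$ and $a_i(0)=0$. Put
$$
Q(t)=\int_0^ta_1^2\,ds,\qquad\mu=2\tau|\lambda_1-\lambda_2|,
$$
and assume $\mu\le1$ and $t\le\min\{2\tau,T\}$. The equation $(a_2-a_1)'+\lambda_2(a_2-a_1)=(\lambda_1-\lambda_2)a_1$ gives $\|a_2-a_1\|_{L^2(0,t)}\le\mu Q(t)^{1/2}$.

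Write $R=Z-\bar Z=R_1+R_2$, where
$$
R_1(t)=-\int_0^te^{-(t-s)A}B(\bar Z)\,ds,\qquad R_2(t)=-\int_0^te^{-(t-s)A}\big(B(\bar Z,R)+B(R,Z)\big)ds .
$$
We have $R\in L^\infty L^{12}$, by (\ref{sg}) applied to $Z\otimes Z\in L^\infty L^3$. The $L^6$ norms of $Z$ and $\bar Z$ are at most $C|v|_\UU$. Using (\ref{sg}) from $L^{12}$ to $L^{12}$ and from $L^4$ to $L^\infty$, we get
$$
\sup_{[0,t]}|R_1|_{12}\le CQ(t),\qquad\sup_{[0,t]}|R_2|_\infty\le C|v|_\UU\sup_{[0,t]}|R|_{12}.
$$
For small $\varepsilon_0$ it follows that $|R_2(t)|_\infty\le C|v|_\UU\,Q(t)$.

In $R_1$ we substitute $\bar Z=a_1\psi+(a_2-a_1)\psi_2$. We use (\ref{Gam}) for the main term, and the interior bounds of Step 2 for the others. Since $\Gamma(\bar Z)=0$, this gives
$$
-\Gamma(Z(t))\ge\big(c_0-C\mu-C|v|_\UU\big)Q(t),
$$
with $C$ independent of $\tau$. Choose $\tau_0$ so that $\tau<\tau_0$ implies $\mu\le1$ and $C\mu\le c_0/4$. If $\lambda_1=\lambda_2$, take $\tau_0=T$. For small $\varepsilon_0$, the monotonicity of $Q$ yields
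\begin{equation}\label{drift}
\max_i|Z(x_i,t)|\ge c\,Q(\tau),\qquad\tau\le t\le\min\{2\tau,T\}.
\end{equation}

\head{Step 4} (optimality). Apply Theorem 1 with these points and $\gamma=2(1+\sigma)/\sigma$, taking $k_0$ so large that $2^{1-k_0}<\tau$. The right side of (\ref{thr}) is at most $Cl^{\gamma/2}$. If $Q(\tau)>0$, then (\ref{drift}) shows that (\ref{thr}) holds for some $l=2^{-k}$ comparable to $Q(\tau)^{2/\gamma}$. Since $Q(\tau)\le C\varepsilon_0^2$, we have $k\ge k_0$ after decreasing $\varepsilon_0$. Hence, for $|v|_\UU\le\varepsilon_0$,
\begin{equation}\label{EQ}
\EE(y)\ge c\,Q(\tau)^{\sigma/(1+\sigma)} .
\end{equation}

The functional $\phi\mapsto\int_0^\tau\phi v\,dt$ has norm at most $|v|_\UU$ on $L^2(0,\tau)$. Since $v=a_1'+\lambda_1a_1$, it has norm at most $CQ(\tau)^{1/2}$ on $H_0^1(0,\tau)$. For $\sigma<1/2$ the interpolation space $[L^2,H^1_0]_\sigma$ is $H^\sigma(0,\tau)$. By (\ref{EQ}) and Young's inequality,
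$$
|\langle u^*,v\rangle_\UU|\le C\|u^*\|_{H^\sigma}|v|_\UU^{1-\sigma}\EE(y)^{\frac{1+\sigma}2}\le\frac14|v|_\UU^2+C\|u^*\|_{H^\sigma}^{\frac2{1+\sigma}}\EE(y).
$$
If $\alpha\|u^*\|_{H^\sigma}^{2/(1+\sigma)}$ is small, (\ref{diff}) therefore gives
$$
J(y,u)-J(Y,u^*)\ge\frac14\EE(y)+\frac\alpha4|v|_\UU^2\qquad\text{whenever }|v|_\UU\le\varepsilon_0 .
$$

It remains to show that $J(y,u)\le J(Y,u^*)$ implies $|v|_\UU\le\varepsilon_0$. For small $u^*$ this follows from (\ref{comp}). Now fix $u^*$, and consider any sequence of such pairs $(y_j,u^*+v_j)$ with weights $\alpha_j\to0$. Then $\EE(y_j)\le\alpha_j|u^*|_\UU^2\to0$. Hence $y_j\to Y$ in $L^2(0,T;V)$ and $B(y_j)\to B(Y)$ in $L^1(0,T;V')$. The equation shows that $v_j\psi\to0$ in the sense of distributions. By (\ref{comp}), $v_j\rightharpoonup0$ in $\UU$. Then (\ref{diff}) gives $|v_j|_\UU^2\le-2\langle u^*,v_j\rangle_\UU\to0$. So the implication holds for all small $\alpha$. $\sharp$

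\head{Corollary 1.} {\itshape In Theorem 3, the optimal pair has no multiplier if $u^*\ne0$. One can choose $u^*$ essentially unbounded on every subinterval of $(0,\tau)$. Then the adjoint equation and the relation $D^*p=\alpha u^*$ cannot hold together on any such subinterval, although $y^*=y^0=0$ there.}

\head{Proof:} The first assertion follows from Step 4 in the proof of Theorem 2. For $\sigma<1/2$, the space $H^\sigma(\R)$ contains a nonnegative function that tends to infinity at $0$. We add its translates by a dense sequence, with positive summable coefficients, and restrict the sum to $(0,\tau)$. This gives $u^*$. On a subinterval of $(0,\tau)$ the adjoint equation is $p'=Ap$. So $D^*p=\langle p,\psi\rangle$ is a combination of $e^{\lambda_1t}$ and $e^{\lambda_2t}$, and it is bounded. $\sharp$

\head{Remark 1:} The regularity assumption in (ii) cannot simply be dropped. Take $U=K=H$ and $D=I$. If $(y^*,u^*)$ is optimal and $\varphi$ is a test function for (\ref{adj}), then $y^*+\varepsilon\varphi$ is a Leray-Hopf solution for the control
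$$
u^*+\varepsilon\big(\varphi'+A\varphi+B'(y^*)\varphi\big)+\varepsilon^2B(\varphi)\in L^2(0,T;H).
$$
Differentiating the cost at $\varepsilon=0$ gives (\ref{adj}) with $\lambda_0=1$, $p=\alpha u^*$ and $d\omega=0$.

\head{Remark 2:} The same class of data produces no such example in 2-D. There, for $f\in L^2(0,T;V')$, the map $u\mapsto y$ is locally Lipschitz from $\UU$ to $C([0,T];H)\cap L^2(0,T;V)$. If $y^*=y^0$ stays in $\operatorname{int}K$, the control $(1-\varepsilon)u^*$ is admissible for small $\varepsilon$, and its cost is at most $(1-\varepsilon)^2\frac\alpha2|u^*|_\UU^2+C\varepsilon^2$. So exact tracking is optimal only when $u^*=0$.

\section{Examples}
\noindent{\bf Example 1} (localized control with an energy constraint). Let $\Omega_0\subset\Omega$ be open, nonempty and not dense in $\Omega$. Take
$$
U=L^2(\Omega_0)^3,\qquad Du=P(1_{\Omega_0}u),\qquad K=\{y\in H;\ |y|\le\rho\},\quad\rho>0 .
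$$
Then $\curl Du=0$ on $O=\Omega\setminus\bar\Omega_0$, so Theorem 2 applies. The linearized Slater condition (iv) of \cite{Liu} holds, with the optimal pair itself as the Slater pair. The failure is therefore not due to the constraint $K$. By its definition, $\hat u$ is $D^*p$, where $p$ solves the backward Stokes system by transposition, with the source $\xi\delta_{(x_0,\tau)}$. So the optimal control has the form one would expect if $y(x_0,\tau)\cdot\xi=0$ had been imposed in (P).

\head{Example 2} (finitely many actuators). Let $U=\R^M$ and $Du=\sum_iu_i\psi_i$, where the fields $\psi_i\in H\cap H^2(\Omega)^3$ are not all zero. Hypothesis (ii) holds for every nonempty open $O\subset\Omega$. Theorem 2 applies however large $M$ is, and the singular point can be placed in any prescribed open subset of $\Omega$.

\head{Example 3} (a rotating actuator in a ball). Let $\Omega=B_1$, and let $\varkappa>0$ satisfy $\tan\varkappa=\varkappa$. Put
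$$
\psi(x)=g(|x|)\,(-x_2,x_1,0),\qquad g(s)=\frac{\sin\varkappa s-\varkappa s\cos\varkappa s}{s^3}.
$$
Then $A\psi=\varkappa^2\psi$. For any radial profile $g$ we have $(\psi\cdot\nabla)\psi=-g(|x|)^2(x_1,x_2,0)$, and this field has nonzero curl unless $g$ is constant. Hence $B(\psi)\ne0$, and Theorem 3 holds for every $\tau<T$. For instance, every step function $u^*$ on $(0,\tau)$ is the unique optimal control for the force $F-u^*\psi$ and all small $\alpha$, although the cost is quadratic and no constraint is active.

\begin{thebibliography}{00}
\bibitem{AT} F. Abergel, R. Temam, On some control problems in fluid mechanics, Theoret. Comput. Fluid Dynam. 1 (1990) 303--325.
\bibitem{ABC} D. Albritton, E. Bru\'e, M. Colombo, Non-uniqueness of Leray solutions of the forced Navier-Stokes equations, Ann. of Math. 196 (2022) 415--455; arXiv:2112.03116.
\bibitem{ABC2} D. Albritton, E. Bru\'e, M. Colombo, Gluing non-unique Navier-Stokes solutions, Ann. PDE 9 (2023); arXiv:2209.03530.
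\bibitem{BM} K. Beauchard, F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, J. Differential Equations 264 (2018) 3704--3774.
\bibitem{CC} E. Casas, K. Chrysafinos, Analysis of the velocity tracking control problem for the 3D evolutionary Navier-Stokes equations, SIAM J. Control Optim. 54 (2016) 99--128.
\bibitem{F} A. V. Fursikov, Optimal Control of Distributed Systems. Theory and Applications, Amer. Math. Soc., Providence, 2000.
\bibitem{GG} G. P. Galdi, F. Gazzola, Blow-up and uniqueness of Leray-Hopf solutions to forced Navier-Stokes equations, arXiv:2606.15189.
\bibitem{G} Y. Giga, Analyticity of the semigroup generated by the Stokes operator in $L_r$ spaces, Math. Z. 178 (1981) 297--329.
\bibitem{H} D. Henry, Geometric Theory of Semilinear Parabolic Equations, Lecture Notes in Math. 840, Springer, Berlin, 1981.
\bibitem{KM} R. Kajikiya, T. Miyakawa, On $L^2$ decay of weak solutions of the Navier-Stokes equations in $\R^n$, Math. Z. 192 (1986) 135--148.
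\bibitem{LR} Z. Lei, X. Ren, A simplified proof of finite-time blowup of Navier-Stokes with smooth forcing, arXiv:2611.41379.
\bibitem{Lions} J.-L. Lions, Control of Distributed Singular Systems, Gauthier-Villars, Paris, 1985.
\bibitem{Liu} H. Liu, Optimal control problems with state constraint governed by Navier-Stokes equations, arXiv:1005.3176.
\bibitem{S} M. E. Schonbek, $L^2$ decay for weak solutions of the Navier-Stokes equations, Arch. Rational Mech. Anal. 88 (1985) 209--222.
\bibitem{So} H. Sohr, The Navier-Stokes Equations. An Elementary Functional Analytic Approach, Birkh\"auser, Basel, 2001.
\bibitem{T} R. Temam, Navier-Stokes Equations, North-Holland, Amsterdam, 1979.
\bibitem{V} M. Vishik, Instability and non-uniqueness in the Cauchy problem for the Euler equations of an ideal incompressible fluid, Parts I and II, arXiv:1805.09426, arXiv:1805.09440.
\bibitem{W} G. Wang, Optimal controls of 3-dimensional Navier-Stokes equations with state constraints, SIAM J. Control Optim. 41 (2002) 583--606.
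\end{thebibliography}
\end{document}
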